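\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vh}{V^{\mathrm{hid}}}
\newcommand{\Vo}{V^{\mathrm{obs}}}
\newcommand{\Vp}{V^{\mathrm{pro}}}

\title{A Sharp $\log^*$ Law for the Price of a Hidden Regime\\ in Dividend Optimization with Nonnegative Drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much dividend value can be lost when the market regime is hidden and the model parameters are unknown. The surplus is a Brownian motion whose nonnegative drift is modulated by an independent $N$-state Markov chain. Dividends are paid at a bounded rate until ruin, and $a$ denotes the rate cap in dimensionless units. For a common discount rate, the worst-case ratio of the complete-information value to the partial-information value is $\log^*\min(N,a)+O(1)$, where $\log^*$ is the inverse of the tower function. The upper bound is achieved by a constant threshold drawn once at random. This policy uses no filter and no knowledge of the drifts or transition rates, and its guarantee holds against a prophet who knows the whole regime path. The lower bound applies to every policy, including those that run the exact Wonham filter. The upper bound extends to regime-dependent discount rates, with an extra term logarithmic in their ratio. With at least three regimes, the worst-case additive loss is $\log a+O(\log\log a)$ normalized money units. Finally, a stationary feedback policy, such as a Gibbs policy, cannot guarantee a ratio of smaller order than $\log a/\log\log a$ from all its initial states against all nonnegative drifts.
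\end{abstract}

\noindent\textbf{Keywords:} Optimal dividend problem, Regime switching, Partial information, Prophet inequality, Competitive ratio, Randomized threshold

\smallskip
\noindent\textbf{AMS classification:} 93E20, 91G05, 93E11, 60G40

\section{Introduction}

De Finetti \cite{DF} proposed to value an insurer by the largest expected discounted dividend stream that it can pay before ruin. For a Brownian surplus with known drift and a bounded payout rate, it is optimal to pay at the maximal rate above a threshold and nothing below it \cite{JS,AT}. If the drift is positive and is modulated by an observed Markov chain, the threshold or barrier depends on the regime \cite{SC,JP}.

When the regime is hidden, the usual approach adds the posterior distribution of the regime to the state. Leobacher, Sz\"olgyenyi and Thonhauser \cite{LST} treated an unknown constant drift in this way. De Angelis \cite{DA} solved the singular problem with two possible constant drifts. For a hidden Markov chain, Sz\"olgyenyi \cite{Sz} characterized the value as the viscosity solution of a degenerate HJB equation and computed policies numerically.

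Reinforcement learning (RL) aims to dispense with known parameters as well. The exploratory framework of \cite{WZZ} was applied to dividends in \cite{BGMX}, and Gao, Lv and He \cite{GLH} extended it to two hidden regimes with positive drifts. Their algorithm estimates the parameters, runs a Wonham filter, and learns a Gibbs policy in the surplus and the belief. They regard estimation and filtering as necessary under partial observation. Yet their computed value function depends only slightly on the belief. This raises two questions. How much value can the hidden regime cost? And how much can be secured with no filter and no estimates?

These questions ask for a prophet inequality, in the sense of \cite{KS,HK}, for a control problem with ruin. Threshold rules are a classical source of such inequalities \cite{SCa}; see \cite{Ji} for a recent continuous-time example. Random thresholds on a geometric grid are standard in online search \cite{EFKT}, and $\log^*$ factors occur in robust secretary problems \cite{BGSZ}. In dividend theory, \cite{CCY} studies a penalized worst-case drift, and \cite{EK} bounds the suboptimality of given policies in a known model. We know of no earlier comparison of the complete- and partial-information dividend values that is uniform over hidden Markov models.

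In this paper we answer both questions in the worst case, for nonnegative drifts. Let $N$ be the number of regimes, $\sigma$ the volatility, $\mathbf a$ the rate cap and $\delta$ a common discount rate. We prove that
\[
\sup\frac{\text{value with the regime observed}}{\text{value with the regime hidden}}
=\log^*\min\Big(N,\frac{\mathbf a}{\sigma\sqrt{2\delta}}\Big)+O(1).
\]
The supremum is over drifts, transition rates and initial conditions, and the $O(1)$ is bounded by an absolute constant. The same formula gives the best ratio that can be guaranteed when the drifts and transition rates are unknown. So no constant-factor prophet inequality holds for all models. On the other hand, exact parameters and exact filtering improve the worst-case ratio of a random constant threshold by at most an additive constant.

The $\log^*$ comes from a balance between discounting and ruin. Under a nonnegative drift, a reserve $L$ is lost with discounted probability of order at most $e^{-L}$, in suitable units. A threshold at $L$ therefore collects payoffs of all sizes between $L$ and about $e^L$, and thresholds spaced like a tower of exponentials cover every size. Conversely, consider an insurer who has just received a windfall. It does not know whether to pay it out, or to keep it in order to survive until an exponentially larger one. This dilemma can be repeated once for each level of the tower.

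Section \ref{s2} formulates the problem and states the main theorem. Section \ref{s3} constructs the filter-free policy, and Section \ref{s4} gives the matching lower bound. Section \ref{s5} treats additive loss, exploratory feedback policies and negative drifts. The proofs are in Appendix \ref{app}.

\section{Regime-switching dividend problem under three levels of information}\label{s2}

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Logarithms are natural. For $y>0$, $\log^*y$ is the number of times $\log$ must be applied to $y$ to reach a value at most $1$.

\subsection{Problem formulation}

Fix $\sigma,\mathbf a,\underline\delta>0$ and $\kappa\ge1$, and let $W$ be a standard Brownian motion.

\begin{definition}
An \emph{environment} is a bounded measurable process $(\mu_t,\delta_t)_{t\ge0}$, independent of $W$, with $\mu_t\ge0$ and $\underline\delta\le\delta_t\le\kappa\underline\delta$. It is an \emph{$N$-regime environment} if $(\mu_t,\delta_t)=(\mu_{I_t},\delta_{I_t})$, where $I$ is a Markov chain on $\{1,\dots,N\}$ with any generator and any initial law.
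\end{definition}

For initial capital $x>0$, put
\[
A_t=\int_0^t\mu_s\dd s,\qquad \Lambda_t=\int_0^t\delta_s\dd s,\qquad Y_t=x+A_t+\sigma W_t .
\]
A policy is a progressively measurable dividend rate $\alpha_t\in[0,\mathbf a]$. Its ruin time is $\tau=\inf\{t:Y_t\le\int_0^t\alpha_s\dd s\}$. Its cumulative dividends, surplus and value are
\[
D_t=\int_0^{t\wedge\tau}\alpha_s\dd s,\qquad X_t=Y_t-D_t,\qquad J(\alpha)=\E\int_0^\infty e^{-\Lambda_t}\dd D_t .
\]
Let $\tau^Y\ge\tau$ be the first zero of $Y$.

Every policy may use a random seed independent of $W$ and of the environment. The seed can include training data from other trajectories. We take the supremum of $J$ over three classes of policies.
\begin{itemize}
\item For $\Vh$, the policy observes the past of $Y$. We call such policies \emph{hidden-regime policies}. They include all policies based on the Wonham filter with the true parameters.
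\item For $\Vo$, defined in $N$-regime environments, the policy observes the past of $(Y,I)$.
\item For $\Vp$, the policy observes the past of $W$ and knows the entire environment path (including that of $I$) at time zero.
\end{itemize}
Thus $\Vh\le\Vo\le\Vp$. For $N=2$, $J$ is the criterion of \cite[Section 2]{GLH}. We retain it under partial information, whereas \cite[Section 3]{GLH} replaces $\delta_{I_t}$ by its filtered estimate. The two conventions agree for a common discount rate.

From now on, money is measured in units of $\sigma/\sqrt{2\underline\delta}$ and time in units of $1/(2\underline\delta)$. Then
\begin{equation}\label{units}
\sigma=1,\qquad \tfrac12\le\delta_t\le\tfrac\kappa2,\qquad 0\le\alpha_t\le a:=\frac{\mathbf a}{\sigma\sqrt{2\underline\delta}},
\end{equation}
where the formula for $a$ uses the original parameters.

\subsection{The price of a hidden regime}

Define
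\[
\mathcal R(N,a,\kappa)=\sup\frac{\Vo}{\Vh},\qquad
\mathcal C(N,a,\kappa)=\inf_\alpha\,\sup\frac{\Vp}{J(\alpha)} .
\]
Both suprema are over $x>0$ and all $N$-regime environments. The infimum is over hidden-regime policies. The quantity $\mathcal R$ is the price of hiding the regime from an insurer who knows the model. In $\mathcal C$, one policy must serve for all models, and the benchmark is stronger. Hence $\mathcal R\le\mathcal C$.

\begin{theorem}[Main theorem]\label{main}
For all $N\ge2$, $a>0$ and $\kappa\ge1$,
\[
\log^*(a\wedge N)-C\le\mathcal R(N,a,\kappa)\le\mathcal C(N,a,\kappa)\le\log^*(a\wedge N)+C\log\big(2+(a\wedge\kappa)\big).
\]
In particular, for a common discount rate, or for any fixed $\kappa$, both quantities equal $\log^*(a\wedge N)+O(1)$.
\end{theorem}

The upper bound is Theorem \ref{upper} and the lower bound is Theorem \ref{lower}.

\begin{remark}
For two regimes the ratio is at most $C\log(2+\kappa)$, uniformly in the drifts, transition rates, volatility, cap and initial state. We have not optimized $C$ and do not identify the best constant for $N=2$. We also do not claim that the dependence on $\kappa$ is sharp.
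\end{remark}

\section{Filter-free policy design}\label{s3}

\subsection{What one threshold collects}

The threshold policy at level $L\ge0$ pays at rate $a\one_{\{X_t>L\}}$. For Brownian input, its surplus equation has a unique strong solution, since the drift is bounded and measurable \cite{Zv}. On finite horizons the law of $Y$ is equivalent to Wiener measure started at $x$. So the same functional of $Y$ defines the policy in every environment. We write $D^L,X^L,\tau^L$ and $J_L$ for its dividends, surplus, ruin time and value.

Let $\mathbf e$ be a unit exponential variable, independent of everything else and unknown to every policy. Define $T$ by $\Lambda_T=\mathbf e$. Fix any policy of the prophet and put
\[
Z=D_T,\qquad Z^L=D^L_T,\qquad\text{so that}\qquad J(\alpha)=\E Z,\qquad J_L=\E Z^L .
\]
We cut $Z$ into layers and assign a threshold to each layer. The following three lemmas are proved in Appendices \ref{pmid}--\ref{ptop}.

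\begin{lemma}[Intermediate layers]\label{mid}
In every environment the following hold.
\begin{enumerate}
\item[(i)] For $L>0$, $\E(Z-L)^+\le J_L+4ae^{-L}$.
\item[(ii)] For $L\ge1/a$, $\E(Z\wedge2L-L)^+\le CJ_L$. If also $L\ge a$, then $\E(Z-L)^+\le CJ_L$.
\item[(iii)] For $a\ge1$ and $L\ge10\kappa$, $\E(Z\wedge e^{L/2}-L)^+\le(1+C/L)J_L$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Bottom layer]\label{bottom}
Let $L_0=\max(1/a,\kappa^{-1/2})$. In every environment, $\E(Z\wedge L_0)\le C(J_0+J_{L_0})$.
\end{lemma}

\begin{lemma}[Top layer]\label{top}
There is an absolute constant $C_0\ge1$ such that, in every $N$-regime environment with $a\ge1$, one has $\E(Z-L)^+\le CJ_L$ for all $L\ge C_0Ne^\kappa$.
\end{lemma}

Lemma \ref{top} needs no bound on the drifts or on the transition rates. The reason is that a chain with $N$ states cannot postpone most of its discounted income for long.

\subsection{The ladder policy}

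Let $C_1$ be a sufficiently large absolute constant. If no bound on the number of regimes is known, take $N=\infty$.

\begin{definition}[Ladder policy]\label{ladder}
Start from $L_0=\max(1/a,\kappa^{-1/2})$ and set
\[
L_{j+1}=\begin{cases}2L_j,&L_j<10\kappa,\\ e^{L_j/2},&L_j\ge10\kappa.\end{cases}
\]
Stop at the first $n$ with $L_n\ge\min(a,C_0Ne^\kappa)$. Give weight $1+C_1/L_j$ to each $L_j\ge10\kappa$ with $j<n$. Give weight $C_1$ to the remaining levels in $\{0,L_0,\dots,L_n\}$. At time zero, draw one level with probability proportional to its weight, and use it as the threshold forever. Call this policy $\alpha^\star$.
\end{definition}

\begin{theorem}[Prophet inequality]\label{upper}
For every $x>0$ and every $N$-regime environment,
\[
\Vp\le\Big[\log^*(a\wedge N)+C\log\big(2+(a\wedge\kappa)\big)\Big]J(\alpha^\star).
\]
With $N=\infty$, the inequality holds in every environment, Markovian or not.
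\end{theorem}

The proof is in Appendix \ref{pupper}. Since $\alpha^\star$ is a mixture, in each model some deterministic threshold from the ladder satisfies the same inequality.

\section{Lower bound for all hidden-regime policies}\label{s4}

In this section $\delta_t\equiv1/2$ and $x=1$.

\subsection{Windfall scenarios}

A \emph{scenario} is a deterministic drift $\mu\ge0$ that is a compactly supported step function. Write $\E_\mu$ and $J(\alpha;\mu)$ for the expectation and value under it. Let
\[
m(\mu)=1+\E_\mu A_{\tau^Y}.
\]
This is the expected capital of an insurer who pays nothing, at any time after the support of $\mu$. A ruined insurer has capital zero.

Let $B_1$ be a large absolute constant, and define
\[
\eps_j=1/B_j,\qquad t_j=B_j+B_j^4,\qquad M_j=e^{t_j},\qquad B_{j+1}=2M_j .
\]
Put $\mathcal S_1=\{0\}$ and $\mathcal S_{j+1}=\{\mu,\mu^+,\tilde\mu:\mu\in\mathcal S_j\}$, where
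\[
\mu^+=\mu+B_jM_j\one_{[t_j,t_j+\eps_j)},\qquad \tilde\mu=\mu+\one_{[0,B_j)} .
\]
By induction, each $\mu\in\mathcal S_j$ vanishes after $B_j$ and satisfies $1+\int\mu\le B_j$.

The scenario $\mu^+$ follows $\mu$ with a long quiet period and then a windfall $M_j$. The scenario $\tilde\mu$ makes unusually lucky paths of $\mu$ much more likely. It stops a policy from paying at no cost on those paths, and this is what gives a bounded additive error in Theorem \ref{main}.

Let $\mathcal T_k$ be the family of scenarios $\mu^+$ with $\mu\in\mathcal S_j$ and $j\le k$. For such a scenario set
\[
v(\mu^+)=e^{-(t_j+\eps_j)/2}\,m(\mu^+).
\]
This is the value of liquidating instantly just after the last windfall.

\begin{proposition}\label{scen}
For $k\ge3$, every cap $a$ and every hidden-regime policy $\alpha$,
\[
\min_{\nu\in\mathcal T_k}\frac{J(\alpha;\nu)}{v(\nu)}\le\frac1{k-2}.
\]
\end{proposition}

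The proof is in Appendix \ref{pscen}.

\subsection{From scenarios to a known Markov model}

Minimax duality, used as in Yao's principle \cite{Yao}, turns Proposition \ref{scen} into a single prior on scenarios. Erlang clocks then turn that prior into a Markov chain. The details are in Appendix \ref{plower}.

\begin{theorem}[Lower bound]\label{lower}
For every $N\ge2$ and $a>0$ there is an $N$-regime environment with $\delta_i\equiv1/2$ such that, at $x=1$,
\[
\Vo\ge\big(\log^*(a\wedge N)-C\big)\Vh .
\]
Its drifts can be taken distinct and positive, and all its transition rates and initial probabilities positive.
\end{theorem}

The value $\Vh$ is computed with the true parameters known. So the bound applies to every RL algorithm, however much independent training data it has.

\section{Additive loss, exploratory policies and negative drifts}\label{s5}

\subsection{Additive loss}

When the loss is measured in money, one deterministic threshold is optimal to first order in the worst case. See Appendix \ref{padd} for the proof.

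\begin{theorem}\label{add}
\begin{enumerate}
\item[(i)] Let $a\ge1$ and $L=\log(4a)$. For every $\kappa$, every environment and every $x>0$,
\[\Vp-J_L\le1+\log(4a).\]
\item[(ii)] For $a\ge e^2$ there are $x>0$ and a three-regime environment with $\delta_i\equiv1/2$ such that
\[\Vo-\Vh\ge\log a-2\log\log a-7 .\]
\end{enumerate}
\end{theorem}

In the original units, the worst-case loss for $N\ge3$ is therefore $\frac{\sigma}{\sqrt{2\underline\delta}}\big(\log a+O(\log\log a)\big)$ as $a\to\infty$.

\subsection{Exploratory feedback policies}

The ladder policy randomizes once. An exploratory policy randomizes at every instant, and in the dynamics of \cite{WZZ,GLH} only its mean rate affects the surplus and the expected dividends.

Call a policy \emph{stationary} if $\alpha_t=b(X_t,p_t)$, where $p_t$ is computed from $p_0$ and the past of $Y$, and $(X,p)$ is a time-homogeneous Markov family under zero drift. This includes well-posed feedback rules in the surplus alone. It also includes the mean rate of a Gibbs policy driven by a Wonham filter with fixed parameter estimates.

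\begin{theorem}\label{feed}
Let $\delta_t\equiv1/2$, and let $a$ exceed a sufficiently large absolute constant. Suppose that a stationary policy satisfies $\Vp\le R\,J(\alpha)$ from every initial state $(x,p_0)$ and for every deterministic bounded drift $\mu\ge0$. Then
\[
R\ge\frac{\log a}{12\log\log a}.
\]
\end{theorem}

The proof is in Appendix \ref{pfeed}. Against the same drifts, the ladder policy has ratio at most $\log^*a+C$ for every $x$, on average over its initial draw.

\subsection{Negative drifts}

The sign condition on the drift cannot be dropped. See Appendix \ref{pneg} for the proof.

\begin{proposition}\label{neg}
Let $\delta_t\equiv1/2$, $x=1$ and $a\ge4$. There is a bounded drift process, independent of $W$ and taking both signs, for which $\Vp\ge c(\log a)\Vh$.
\end{proposition}

\appendix
\section{Proofs}\label{app}

We first record one formula. With zero drift and $\delta_t\equiv1/2$, paying at rate $a$ from capital $y$ until ruin has value
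\[
g(y)=2a(1-e^{-\zeta y}),\qquad \zeta=\sqrt{a^2+1}-a\le\frac1{2a}.
\]
Since $2a\zeta=1-\zeta^2$, we have $g(y)\ge(1-\zeta^2)y-\zeta y^2/2$. For $a\ge1$ this gives
\begin{equation}\label{g}
g(y)\ge y-\frac{1+y^2}a,\qquad g(y)\ge\frac12\Big(y-\frac{y^2}a\Big).
\end{equation}

In Appendices \ref{pmid}--\ref{ptop}, $\mathcal G_t$ is generated by the whole environment, the seed, $\mathbf e$, and $W$ up to time $t$. Then $W$ is a $(\mathcal G_t)$-Brownian motion and $T$ is $\mathcal G_0$-measurable. For $L>0$ put
\[
\rho=\inf\{t:Y_t\ge L\},\qquad H_L=\{\rho<T\wedge\tau^Y\},\qquad F_L=H_L\cap\{\tau^L<T\},
\]
and let $h_L=\PP(H_L)$ and $r_L=\PP(F_L)$. On $H_L$, write $T'=T-\rho$ and $W'_s=W_{\rho+s}-W_\rho$. Given $\mathcal G_\rho$, the process $W'$ is a Brownian motion and $T'$ is known.

\subsection{Proof of Lemma \ref{mid}}\label{pmid}

\emph{Step 1: pathwise comparison.} We claim that $D_t\le D^L_t+L$ for $t\le\tau^L$. Suppose that $t<\tau^L$ and $D_t-D_t^L>L$. If $t\ge\tau$, then $D$ has stopped growing. If $t<\tau$, then $X^L_t=X_t+D_t-D^L_t>L$, so the threshold policy pays at the maximal rate. Thus $D-D^L$ has nonpositive derivative almost everywhere on the set where it exceeds $L$. This proves the claim.

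Outside $H_L$ we have $Z\le Y_{T\wedge\tau}\le L$. Together with the claim, this gives
\begin{equation}\label{path}
(Z-L)^+\le Z^L\ \text{ outside }F_L,\qquad (Z-L)^+\le Z^L+a(T-\tau^L)\ \text{ on }F_L .
\end{equation}
The hazard rate of $T$ is at least $1/2$, so $\E[T-\tau^L;F_L]\le2r_L$. Hence, for $L'>L$,
\begin{equation}\label{layer}
\E(Z\wedge L'-L)^+\le J_L+L'r_L,\qquad \E(Z-L)^+\le J_L+2a\,r_L .
\end{equation}

\emph{Step 2: the ruin probability.} On $H_L$, the threshold policy pays nothing between its last visit to $L$ and ruin. Since $A$ is nondecreasing, $W$ falls by at least $L$ during that interval. Therefore
\[
\tau^L-\rho\ge\eta:=\inf\Big\{s:\max_{u\le s}W'_u-W'_s=L\Big\}.
\]
By L\'evy's theorem, $\eta$ has the law of the first time that $|W|$ reaches $L$. So $\E e^{-\eta/2}=1/\cosh L$ and $\PP(\eta\le t)\le t/L^2$. Using $\Lambda_{\rho+\eta}\ge\Lambda_\rho+\eta/2$ for the first bound, and conditioning on $\mathcal G_\rho$ for the second, we obtain
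\begin{equation}\label{ruin}
r_L\le2e^{-L}h_L,\qquad r_L\le\E\big[\min(1,T'/L^2);H_L\big].
\end{equation}

\emph{Step 3: a lower bound for $J_L$.} Let $L\ge1/a$, and on $H_L$ put $t=\min(T',L^2)$. Consider the event that $W'$ has oscillation less than $\sqrt t$ on $[0,t]$ and exceeds $\sqrt t/4$ on $[t/2,t]$. By scaling, its conditional probability is a positive absolute constant. On this event the threshold policy survives until $\rho+t$. Either it has paid more than $\sqrt t/4$ by then, or $X^L>L$ throughout $[\rho+t/2,\rho+t]$. Hence $Z^L\ge\min(\sqrt t/4,at/2)$. Since $aL^2\ge L$,
\begin{equation}\label{Jlow}
J_L\ge c\,\E\big[\min(aT',\sqrt{T'},L);H_L\big].
\end{equation}
Now $\min(L,T'/L)\le\min(aT',\sqrt{T'},L)$, and $\PP(T'\ge1/\kappa\mid H_L)\ge e^{-1/2}$. So \eqref{ruin} and \eqref{Jlow} give, for $L\ge1/a$,
\begin{equation}\label{two}
L\,r_L\le CJ_L,\qquad \min(a/\kappa,\kappa^{-1/2},L)\,h_L\le CJ_L .
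\end{equation}
In particular,
\begin{equation}\label{hJ}
h_L\le C\kappa J_L\qquad\text{if }a\ge1\text{ and }L\ge1 .
\end{equation}

Part (i) follows from \eqref{layer} and \eqref{ruin}. Part (ii) follows from \eqref{layer} and \eqref{two}. For part (iii), use \eqref{layer} and the bound $e^{L/2}r_L\le C\kappa e^{-L/2}J_L\le CJ_L/L$, valid for $L\ge10\kappa$. \qed

\subsection{Proof of Lemma \ref{bottom}}

\emph{Case $L_0=1/a$.} Condition on the environment and fix $t\le a^{-2}$. Let $\beta$ be the first time that $W$ reaches $\sqrt t$, and put $\pi=\PP(\beta<\tau^Y\wedge t)$. Since $Y_\beta\ge\sqrt t$ and $A$ is nondecreasing, the strong Markov property gives
\[
\PP(\tau^Y>t)\ge\pi/2,\qquad \E\big[(W_t-\sqrt t)^+;\tau^Y>t\big]\le\pi\sqrt t .
\]
Hence $\E[W_t\mid\tau^Y>t]\le3\sqrt t$. The threshold $0$ pays at rate $a$ until ruin. By Girsanov's theorem and Jensen's inequality,
\[
\PP(\tau^0>t)=\E\big[e^{-aW_t-a^2t/2};\tau^Y>t\big]\ge e^{-7/2}\,\PP(\tau^Y>t).
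\]
Multiply by $ae^{-\Lambda_t}$, integrate over $[0,a^{-2}]$, and average over the environment. This gives
\[
\E(Z\wedge L_0)\le a\,\E(T\wedge\tau^Y\wedge a^{-2})\le e^{7/2}J_0 .
\]

\emph{Case $L:=L_0=\kappa^{-1/2}>1/a$.} Here $a/\kappa>L$, so \eqref{two} gives $Lh_L\le CJ_L$. If $x\ge L$, then $h_L=1$ and we are done. Otherwise let $S=\rho\wedge\tau^Y$. We have $Z\wedge L\le Y_{\tau\wedge T\wedge S}$, and $Y_{\cdot\wedge S}$ is a bounded $(\mathcal G_t)$-submartingale. Thus
\[
\E(Z\wedge L)\le\E Y_{T\wedge S}=Lh_L+\E\int_0^S\delta_te^{-\Lambda_t}Y_t\dd t .
\]
The function $\psi(y)=L\sinh(y/L)-y$ is nonnegative and increasing on $[0,L]$. Since $\delta_t\le1/(2L^2)$, it satisfies $\frac12\psi''-\delta_t\psi\ge\delta_ty$. It\^o's formula for $e^{-\Lambda_t}\psi(Y_t)$ therefore bounds the last expectation by $\psi(L)h_L$. So $\E(Z\wedge L)\le\sinh(1)Lh_L\le CJ_L$. \qed

\subsection{Proof of Lemma \ref{top}}\label{ptop}

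\emph{Step 1: a noise-free comparison.} Work on $H_L$, and write $\E'=\E[\,\cdot\,;H_L]$. Let $z=(x-L)^+$ and $A'_s=z+A_{\rho+s}-A_\rho$, so that $Y_{\rho+s}=L+A'_s+W'_s$. Let $\omega$ be the oscillation of $W'$ on $[0,T']$, and define
\[
\Phi=\min\Big\{aT',\ \min_{0\le s\le T'}\big(A'_s+a(T'-s)\big)\Big\}.
\]
We claim that
\begin{equation}\label{fluid}
(Z-L)^+\le\Phi+\omega,\qquad Z^L\ge\Phi-\omega\quad\text{on }\{\omega<L\}.
\end{equation}
The first inequality follows from the rate cap, together with $D_\rho\le L$ and
\[D_{\rho+s}\le\max_{u\le\rho+s}Y_u\le L+A'_s+\omega .\]
For the second, note that on $\{\omega<L\}$ the threshold policy survives until $T$. Let $s$ be the last time in $[0,T']$ with $X^L_{\rho+s}\le L$. Then $Z^L\ge A'_s-\omega+a(T'-s)$. If there is no such time, then $Z^L=aT'$.

\emph{Step 2: the chain cannot postpone its income.} We show that
\begin{equation}\label{bias}
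\E'[\Phi T']\le CNe^\kappa\,\E'\Phi .
\end{equation}
Put $\xi_*=a\wedge z$, and $\xi_n=a\wedge(A'_{n+1}-A'_n)$ for integers $n\ge0$. Then
\begin{equation}\label{blocks}
\max\Big(\xi_*\one_{\{T'\ge1\}},\sum_{n\le T'-2}\xi_n\Big)\le\Phi\le(T'+1)\xi_*+\sum_{n<T'}(T'-n+1)\xi_n .
\end{equation}
For the upper bound, use $\Phi\le aT'$ if $z\ge a$. Otherwise take $s$ to be the first $n<T'$ with $\xi_n=a$, or $s=T'$ if there is none. For the lower bound, the term with $\xi_*$ is immediate. In the sum, the indices with $n+1\le s$ contribute at most $A'_s$. There are at most $T'-s$ other indices, and at most $T'$ indices in all.

By the strong Markov property, given $H_L$ the process $I_{\rho+\cdot}$ is the same chain with some initial law $p'$, and $T'$ is its killing time at rate $\delta_I$. Let $P_{ij}=\E_i[e^{-\Lambda_1};I_1=j]$, $G=\sum_{n\ge0}P^n$ and $f_i=\E_i[a\wedge A_1]$. Given the path of the chain, the hazard rate of $T'$ lies in $[1/2,\kappa/2]$. So \eqref{blocks} gives
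\begin{align*}
\E[\Phi T'\mid H_L]&\le C\xi_*+C\sum_{n\ge0}(n+1)\,p'P^nf=C(\xi_*+p'G^2f),\\
\E[\Phi\mid H_L]&\ge e^{-\kappa}\max(\xi_*,p'Gf).
\end{align*}
Let $u_{ik}$ be the probability that the killed discrete chain with matrix $P$ visits $k$ from $i$. Then $G_{ik}=u_{ik}G_{kk}$, $u_{ik}G_{kj}\le G_{ij}$ and $G_{kk}\le(1-e^{-1/2})^{-1}<3$. Summing over $k$ yields $G^2\le3NG$ entrywise. This proves \eqref{bias}.

\emph{Step 3: conclusion.} Doob's inequality gives $\E[\omega^2\mid\mathcal G_\rho]\le16T'$, so $\E'\omega^2\le32h_L$ and $\E'\omega\le6h_L$. The variable $\Phi$ is $\mathcal G_\rho$-measurable. For $C_0$ large and $L\ge C_0Ne^\kappa$, \eqref{bias} therefore gives
\[
\E'[\Phi;\omega\ge L]\le\frac{16}{L^2}\,\E'[\Phi T']\le\frac1{2\kappa}\,\E'\Phi .
\]
By \eqref{fluid}, $\E'\Phi\le J_L+6h_L+\frac12\E'\Phi$. Since $\E'\Phi\le2a$ is finite, \eqref{hJ} implies $\E'\Phi\le C\kappa J_L$. Finally, $F_L\subset\{\omega\ge L\}$ and $L\ge\kappa$. So \eqref{path}, \eqref{fluid} and \eqref{hJ} give
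\[
\E(Z-L)^+\le J_L+\E'[\Phi+\omega;\omega\ge L]\le J_L+\frac{\E'\Phi}{2\kappa}+\frac{32h_L}{L}\le CJ_L .
\]
This proves the lemma. \qed

\subsection{Proof of Theorem \ref{upper}}\label{pupper}

Write
\[
Z=Z\wedge L_0+\sum_{j<n}(Z\wedge L_{j+1}-L_j)^++(Z-L_n)^+ .
\]
Every $L_j$ is at least $1/a$, and $n=0$ if $a\le1$. Apply Lemma \ref{bottom} to the first term. Apply Lemma \ref{mid}(ii) to the doubling steps and Lemma \ref{mid}(iii) to the exponential steps. For the last term, use Lemma \ref{mid}(ii) if $L_n\ge a$, and Lemma \ref{top} otherwise. The latter case does not occur for $N=\infty$.

Let $w_L$ be the weights of Definition \ref{ladder} and $\Gamma$ their sum. For $C_1$ large we obtain
\[
\E Z\le\sum_Lw_LJ_L=\Gamma\,J(\alpha^\star).
\]

It remains to bound $\Gamma$, and we may assume $a>1$. The doubling steps start at $L_0\ge1/(a\wedge\kappa)$ and occur only below $10(a\wedge\kappa)$. So there are at most $C\log(2+(a\wedge\kappa))$ of them. In an exponential step, $L_{j+1}/4\ge e^{L_j/4}$. These steps start at or above $10\kappa$ and end once $\min(a,C_0Ne^\kappa)$ is reached. Since $C_0Ne^\kappa\le\max(C_0^2N^2,e^{2\kappa})$, there are at most $\log^*(a\wedge N)+C$ of them. The sum of $1/L_j$ over these steps is at most $1$. Hence
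\[
\Gamma\le\log^*(a\wedge N)+C\log\big(2+(a\wedge\kappa)\big).
\]
Taking the supremum over the prophet's policies completes the proof. \qed

\subsection{Proof of Proposition \ref{scen}}\label{pscen}

We take $B_1$ so large that the elementary inequalities below hold for all $j$, and that
\begin{equation}\label{small}
\sum_{i\ge1}i(i+1)\eps_i\le\tfrac18 .
\end{equation}
Fix $\alpha$. Put $\bar Y_t=Y_{t\wedge\tau^Y}$ and $\bar X_t=X_{t\wedge\tau}$, so that $0\le\bar X\le\bar Y$. These are the same functionals of the path and the seed in every scenario. Define the capital shortfall
\[
\ell_t(\mu)=\E_\mu(\bar Y_t-\bar X_t)=\E_\mu(A_{t\wedge\tau^Y}-A_{t\wedge\tau})+\E_\mu D_t .
\]
It is nondecreasing in $t$, and $\E_\mu D_t\le\ell_t(\mu)\le m(\mu)$. Hence
\[
\theta_j=\max_{\mu\in\mathcal S_j}\frac{\ell_{B_j}(\mu)}{m(\mu)},\qquad j\ge1,
\]
is a nondecreasing sequence in $[0,1]$.

Suppose that $J(\alpha;\nu)\ge\lambda v(\nu)$ for all $\nu\in\mathcal T_k$, with $\lambda>0$. We will show that $\theta_j$ grows by about $\lambda$ at each level. Fix $j\le k$ and a maximizer $\mu\in\mathcal S_j$ for $\theta_j$. Write $B=B_j$, $M=M_j$ and $\eps=\eps_j$.

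\emph{Step 1: capital buys survival at an almost constant rate.} Let $\chi(y)$ be the expected final capital in scenario $\mu^+$ of an insurer who holds $y$ at time $B$ and pays nothing afterwards. Then $\chi(y)-y$ is $M$ times the probability of being alive at time $t_j+\eps U$, where $U$ is independent and uniform on $[0,1]$. Let $\xi\ge0$ be the largest fall of $Y$ below $Y_{t_j}$ during $[t_j,t_j+\eps U]$. Then $\PP(\xi>1)\le e^{-2BM}$. The reflection principle on $[B,t_j]$ gives
\[
\chi(y)=y+M\,\PP(|\mathcal N-\xi|<y),
\]
where $\mathcal N$ is centred Gaussian with variance $B^4$ and independent of $\xi$. Put $\gamma=M\sqrt{2/\pi}/B^2$. Differentiating,
\begin{equation}\label{slope}
0\le\chi'\le1+\gamma\le(1+\eps)\gamma,\qquad \chi'(y)\ge(1-\eps)\gamma\quad\text{for }0\le y\le3B .
\end{equation}
The last bound holds because $\chi'(y)\ge\gamma\,e^{-(3B+1)^2/(2B^4)}\,\PP(\xi\le1)$ on that interval.

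\emph{Step 2: lucky paths.} Under $\mu$, the event $\{\bar Y_B>3B\}$ forces $W_B>2B$. On this event the likelihood ratio of $\tilde\mu$ to $\mu$ is $e^{W_B-B/2}\ge e^B$. So, for every nonnegative functional $F$ of the seed and the path up to time $B$,
\begin{equation}\label{lucky}
\E_\mu[F;\bar Y_B>3B]\le e^{-B}\,\E_{\tilde\mu}F .
\end{equation}
Moreover, $e^{-B}m(\tilde\mu)\le2Be^{-B}\le\eps\,m(\mu)$. Since $m(\mu^+)=\E_\mu\chi(\bar Y_B)$ and $\chi(0)=0$, \eqref{slope} and \eqref{lucky} give
\begin{equation}\label{mplus}
(1-\eps)^2\gamma\,m(\mu)\le m(\mu^+)\le(1+\eps)\gamma\,m(\mu).
\end{equation}
As $M=e^{t_j}$, it follows that
\begin{equation}\label{dom}
e^{-t_j/2}m(\mu^+)\ge B\,m(\mu),\qquad v(\mu^+)\ge1 .
\end{equation}
Steps 1 and 2 hold for every $\mu\in\mathcal S_j$, not only for the maximizer.

\emph{Step 3: the shortfall persists.} Let $d=\E_{\mu^+}(D_{B_{j+1}}-D_B)$. Dividends after time $B$ can only bring ruin forward, and so can only reduce the drift income received. Thus $\E_{\mu^+}\bar X_{B_{j+1}}+d\le\E_\mu\chi(\bar X_B)$, which means that
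\[
\ell_{B_{j+1}}(\mu^+)\ge\E_\mu\big[\chi(\bar Y_B)-\chi(\bar X_B)\big]+d .
\]
The expectation on the right is nonnegative. By \eqref{slope}, \eqref{lucky} and $\tilde\mu\in\mathcal S_{j+1}$, it is also at least
\[
(1-\eps)\gamma\big[\ell_B(\mu)-e^{-B}\ell_B(\tilde\mu)\big]\ge(1-\eps)\gamma\,m(\mu)(\theta_j-\eps\theta_{j+1}).
\]
Divide by $m(\mu^+)$ and use \eqref{mplus}. Since $\mu^+\in\mathcal S_{j+1}$,
\begin{equation}\label{persist}
\theta_{j+1}\ge(1-2\eps)(\theta_j-\eps\theta_{j+1})^++\frac d{m(\mu^+)}\ge\theta_j-3\eps\theta_{j+1}+\frac d{m(\mu^+)} .
\end{equation}

\emph{Step 4: the guarantee forces payments.} The scenarios $\mu$ and $\mu^+$ agree before $t_j$. Splitting time at $t_j,B_{j+1},B_{j+2},\dots$ gives
\[
J(\alpha;\mu^+)\le\theta_{j+1}m(\mu)+e^{-t_j/2}d+\sum_{i>j}e^{-B_i/2}\,\theta_{i+1}\,m(\mu^+).
\]
Divide by $e^{-t_j/2}m(\mu^+)$. Use \eqref{dom}, and $e^{(t_j-B_i)/2}\le\eps_i$ for $i>j$. We get
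\[
\lambda(1-\eps_j)\le\frac d{m(\mu^+)}+\sum_{i\ge j}\eps_i\theta_{i+1}.
\]
Combining this with \eqref{persist},
\begin{equation}\label{rec}
\theta_{j+1}-\theta_j\ge\lambda(1-\eps_j)-4\sum_{i\ge j}\eps_i\theta_{i+1},\qquad 1\le j\le k .
\end{equation}

\emph{Step 5: summation.} Let $K=\sup_i\theta_i/(\lambda i)$, which is finite, and let $\Delta=1/\lambda-k$. Sum \eqref{rec} over $j=n,\dots,k$, and use \eqref{small} and $\theta_{k+1}\le1$. This gives
\[
\theta_n/\lambda\le\Delta+n+K/2
\]
for $n\le k$. The same bound holds for $n>k$, because $\theta_n\le1$. If $\Delta\le0$, dividing by $n$ gives $K\le1+K/2$, so $K\le2$. The case $n=1$ then gives $\Delta\ge-2$. In all cases $1/\lambda\ge k-2$. \qed

\subsection{Proof of Theorem \ref{lower}}\label{plower}

Let $k\ge3$ and $B=B_{k+1}$, and assume that $a\wedge N\ge B^{35}$. We construct a model with $\Vo/\Vh>k-3$. For $B_1$ large we have $B\ge\max(3^k,10k^2)$.

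\emph{Step 1: a prior.} As $\alpha$ ranges over hidden-regime policies, the vectors $(J(\alpha;\nu)/v(\nu))_{\nu\in\mathcal T_k}$ form a convex set, because policies may be randomized. By Proposition \ref{scen}, this set misses the open orthant where all coordinates exceed $1/(k-2)$. A separating hyperplane has a nonnegative normal $(n_\nu)$. Taking probabilities $p_\nu$ proportional to $n_\nu/v(\nu)$, we obtain
\[
\sum_\nu p_\nu J(\alpha;\nu)\le\frac{\bar v}{k-2}\quad\text{for all }\alpha,\qquad \bar v:=\sum_\nu p_\nu v(\nu)\ge1 .
\]
An insurer who knows $\nu$ can wait until its last windfall ends and then pay at rate $a$. At that time $\E_\nu\bar Y^2\le4B^2$. By \eqref{g}, this policy earns at least $v(\nu)-5B^2/a\ge v(\nu)-1/B$.

\emph{Step 2: Erlang clocks.} Up to the end of its last windfall, each $\nu$ has at most $3k$ steps. Their heights are at most $B^2$ and their total length is at most $B$. Let $n=\lceil B^{32}\rceil$. Replace a step of length $s$ by $n$ successive regimes with the same drift, each left at rate $n/s$. Use separate regimes for different scenarios, and end all of them in one absorbing regime with zero drift. Start in the first regime of $\nu$ with probability $p_\nu$. This uses at most $3^k\cdot3k\cdot n+1\le B^{35}$ regimes.

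Let $\nu'$ be the random drift that replaces $\nu$. Each of its breakpoints has the correct mean and variance at most $B^2/n$. The two drifts differ only between corresponding breakpoints, so
\[
\E\|\nu'-\nu\|_{L^2}^2\le3kB^5/\sqrt n\le B^{-10}.
\]
Let $Q$ and $Q'$ be the laws of $Y$ under $\nu$ and $\nu'$. The Cameron--Martin formula, Pinsker's inequality and convexity give $\int|\mathrm dQ-\mathrm dQ'|\le\E\|\nu'-\nu\|_{L^2}\le B^{-5}$.

Whatever the cap, the discounted dividends of any policy are at most
\[
\Psi=\tfrac12\int_0^\infty e^{-t/2}\max_{s\le t}Y_s\dd t .
\]
The second moment of $\Psi$ is at most $CB^2$ under both laws. By the Cauchy--Schwarz inequality, replacing $\nu$ by $\nu'$ changes the value of any policy based on $Y$ and the seed by at most $CB\cdot B^{-5/2}\le1/B$.

An insurer who observes $I_0$ knows $\nu$. Therefore
\[
\Vo\ge\bar v-\frac2B,\qquad \Vh\le\frac{\bar v}{k-2}+\frac1B .
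\]
Since $\bar v\ge1$ and $B\ge10k^2$, the ratio exceeds $k-3$.

\emph{Step 3: positivity.} Add unused regimes to reach exactly $N$. On a finite horizon $[0,t]$, the law of $(I,Y)$ is continuous in total variation as a function of the drifts, the transition rates and the initial law. Payoffs are at most $2a$, and payments after $t$ contribute at most $2ae^{-t/2}$. So both values are continuous in these parameters. A small perturbation makes all of them positive and the drifts distinct, and preserves the strict inequality.

\emph{Step 4: counting levels.} The numbers $\beta_j=B_j^{35}$ satisfy $\log\beta_{j+1}\le\beta_j$. Hence $\log^*\beta_{k+1}\le k+\log^*\beta_1$, and we may take $k=\log^*(a\wedge N)-\log^*\beta_1-1$. If this number is less than $3$, the theorem follows from $\Vo\ge\Vh$ with $C$ large enough. \qed

\subsection{Proof of Theorem \ref{add}}\label{padd}

Part (i) follows from $Z\le L+(Z-L)^+$ and Lemma \ref{mid}(i).

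For (ii), let $l=\log a$, $q=1/l$ and $x=l-2\log l-2$. We may assume $x>0$, since otherwise the claimed bound is negative. Regime 1 is absorbing with zero drift. Regime 2 has zero drift and jumps to regime 3 at rate $q$. Regime 3 is absorbing with a large drift $\mu_3$. The initial law is $(1-q,q,0)$. Put
\[
u(y)=\frac q{q+1/2}(1-e^{-\vartheta y}),\qquad \vartheta=\sqrt{1+2q}\le1+q .
\]
Then $\frac12u''-(q+\frac12)u+q=0$, $u(0)=0$ and $u'(y)\ge qe^{-\vartheta y}$.

An informed insurer can pay at rate $a$ in regimes 1 and 3, and nothing in regime 2. As $\mu_3\to\infty$, its value tends to $(1-q)g(x)+2aq\,u(x)$. By \eqref{g}, for $\mu_3$ large,
\[
\Vo\ge x-3+2aq\,u(x).
\]

Now take any hidden-regime policy, and let $\E_0$ denote expectation under zero drift. Until regime 3 starts, the policy behaves as under $\E_0$. From then on it earns at most $2a$. It\^o's formula for $u$ gives
\begin{align*}
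J(\alpha)&\le\E_0\int_0^\infty e^{-t/2}\dd D_t+2aq\,\E_0\int_0^\tau qe^{-(q+1/2)t}\dd t\\
&=2aq\,u(x)+\E_0\int_0^\infty e^{-t/2}\big[1-2aq\,e^{-qt}u'(X_t)\big]\dd D_t .
\end{align*}
The bracket is always at most $1$. It is negative when $t\le l$ and $X_t\le x$, because $2aq^2e^{-x-2}=2$. The dividends paid up to time $t$ while $X>x$ total at most $\max_{s\le t}W_s$. Their expected discounted amount is therefore at most $\E\max_{s\le T}W_s=1$. Since $\E_0D_\infty\le x$, the dividends after time $l$ contribute at most $xe^{-l/2}\le1$.

Thus $\Vh\le2aq\,u(x)+2$, and $\Vo-\Vh\ge x-5$. \qed

\subsection{Proof of Theorem \ref{feed}}\label{pfeed}

Start from $x=1$ under zero drift. Let $\bar X_t=X_{t\wedge\tau}$ and $f(t)=\E\bar X_t=1-\E D_t$, and put
\[
\phi(t)=\E\int_t^\infty e^{-(s-t)/2}\dd D_s,\qquad G(t)=\int_t^\infty\phi(s)\dd s\le2f(t).
\]
Apply the guarantee from the state at time $t$. The Markov property, \eqref{g} and $\E\bar X_t^2\le1+t$ give
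\begin{equation}\label{drain}
2R\,\phi(t)\ge f(t)-\frac{1+t}a .
\end{equation}
Hence $G'\le-G/(4R)+(1+t)/(2aR)$, and so $G(t)\le2e^{-t/(4R)}+2(1+t)/a$.

From capital $y$, the probability of surviving one more unit of time is at most $y$. Since $f$ is nonincreasing, integrating \eqref{drain} over $[t,t+1]$ yields
\[
\PP(\tau>t+2)\le f(t+1)\le2R\,G(t)+\frac{t+2}a .
\]

Take $t=\log a$. Consider the drift that is $0$ before time $t+2$ and $a+1$ afterwards. With probability at least $c/\sqrt t$, an insurer who pays nothing is alive at time $t+2$ with capital at least $1$. It can then pay at rate $a$ forever with probability at least $1-e^{-2}$. So $\Vp\ge c\sqrt{a/t}$. The stationary policy earns at most $1+\sqrt a\,\PP(\tau>t+2)$. Therefore
\[
c\sqrt{a/t}\le R+CR^2\big(\sqrt a\,e^{-t/(4R)}+t/\sqrt a\big).
\]
If $R\le t/(12\log t)$, the right side is at most $t+C\sqrt a/t+Ct^3/\sqrt a$. This is impossible for large $a$. \qed

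\subsection{Proof of Proposition \ref{neg}}\label{pneg}

We adapt the geometric construction used for dependent prophet inequalities and online search \cite{HK,EFKT}. Let $n$ be the largest integer with $n2^{n+1}\le a$. In scenario $j\le n$, the function $A$ consists of $j$ consecutive symmetric triangular bumps of heights $2,4,\dots,2^j$, each of duration $1/n$. It is zero afterwards. Scenario $j$ has probability $p_j=2^{-j}/(1-2^{-n})$.

The prophet pays out the drift during the rising half of the last bump. If $W>-1$ on $[0,1]$, this collects $2^j$ before time $1$. Thus $\Vp\ge cn\ge c\log a$.

Run a hidden-regime policy in all scenarios with the same $W$ and the same seed. Let $i$ be the index of the bump during which it is ruined in scenario $n$, with $i=\infty$ if there is none. In a scenario $j<i$ it survives all the bumps, so $D_t\le1+\max_{s\le t\vee1}W_s$ for all $t$. In a scenario $j\ge i$ the same bound holds with $2^i$ added. Since $\sum_{j\ge i}p_j2^i\le4$, we get $\Vh\le C$. \qed

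\begin{thebibliography}{99}
\small
\bibitem{AT} S. Asmussen and M. Taksar, Controlled diffusion models for optimal dividend pay-out, \emph{Insurance Math. Econom.} 20 (1997), 1--15.
\bibitem{BGMX} L. Bai, T. Gamage, J. Ma and P. Xie, Reinforcement learning for optimal dividend problem under diffusion model, arXiv preprint, 2023.
\bibitem{BGSZ} D. Bradac, A. Gupta, S. Singla and G. Zuzic, Robust algorithms for the secretary problem, \emph{Proc. ITCS}, 2020.
\bibitem{CCY} P. Chakraborty, A. Cohen and V. R. Young, Optimal dividends under model uncertainty, \emph{SIAM J. Financial Math.} 14 (2023).
\bibitem{DA} T. De Angelis, Optimal dividends with partial information and stopping of a degenerate reflecting diffusion, \emph{Finance Stoch.} 24 (2020), 71--123.
\bibitem{DF} B. de Finetti, Su un'impostazione alternativa della teoria collettiva del rischio, \emph{Trans. XVth Int. Congress of Actuaries} 2 (1957), 433--443.
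\bibitem{EK} J. Eisenberg and P. Kr\"uhner, Measuring the suboptimality of dividend controls in a Brownian risk model, \emph{Adv. Appl. Probab.} 55 (2023).
\bibitem{EFKT} R. El-Yaniv, A. Fiat, R. M. Karp and G. Turpin, Optimal search and one-way trading online algorithms, \emph{Algorithmica} 30 (2001), 101--139.
\bibitem{GLH} Z. Gao, Y. Lv and J. He, Reinforcement learning for dividend optimization in partially observed regime-switching diffusion model, arXiv:2601.20387, 2026.
\bibitem{HK} T. P. Hill and R. P. Kertz, A survey of prophet inequalities in optimal stopping theory, \emph{Contemp. Math.} 125 (1992), 191--207.
\bibitem{JS} M. Jeanblanc-Picqu\'e and A. N. Shiryaev, Optimization of the flow of dividends, \emph{Russian Math. Surveys} 50 (1995), 257--277.
\bibitem{Ji} J. Jiang, Competitive analysis of stock-based thresholds via prophet inequalities in continuous time, arXiv:2608.12073, 2026.
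\bibitem{JP} Z. Jiang and M. Pistorius, Optimal dividend distribution under Markov regime switching, \emph{Finance Stoch.} 16 (2012), 449--476.
\bibitem{KS} U. Krengel and L. Sucheston, Semiamarts and finite values, \emph{Bull. Amer. Math. Soc.} 83 (1977), 745--747.
\bibitem{LST} G. Leobacher, M. Sz\"olgyenyi and S. Thonhauser, Bayesian dividend optimization and finite time ruin probabilities, \emph{Stoch. Models} 30 (2014), 216--249.
\bibitem{SCa} E. Samuel-Cahn, Comparison of threshold stop rules and maximum for independent nonnegative random variables, \emph{Ann. Probab.} 12 (1984), 1213--1216.
\bibitem{SC} L. R. Sotomayor and A. Cadenillas, Classical and singular stochastic control for the optimal dividend policy when there is regime switching, \emph{Insurance Math. Econom.} 48 (2011), 344--354.
\bibitem{Sz} M. Sz\"olgyenyi, Dividend maximization in a hidden Markov switching model, \emph{Stat. Risk Model.} 32 (2015), 143--158; arXiv:1602.04656.
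\bibitem{WZZ} H. Wang, T. Zariphopoulou and X. Y. Zhou, Reinforcement learning in continuous time and space: a stochastic control approach, \emph{J. Mach. Learn. Res.} 21 (2020), no. 198.
\bibitem{Yao} A. C.-C. Yao, Probabilistic computations: toward a unified measure of complexity, \emph{Proc. 18th FOCS} (1977), 222--227.
\bibitem{Zv} A. K. Zvonkin, A transformation of the phase space of a diffusion process that removes the drift, \emph{Math. USSR Sb.} 22 (1974), 129--149.
\end{thebibliography}

\end{document}
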